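# On counting even factors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Even factors of digraphs, with matroid constraints on their tails and heads, unify non-bipartite matchings and matroid intersection. T. Király and M. Makai obtained weighted min-max formulae for even factors when every odd dicycle can be reversed without changing its weight. We show that the multiplicative form of this condition makes approximate counting tractable. Under it, there is a fully polynomial randomized approximation scheme for the total weight of the even factors whose tails and heads are bases of two matroids given by independence oracles. The algorithm calls the recent approximation scheme for perfect matchings as a subroutine. Its analysis rests on a second result: under the same condition, the generating polynomial of even factors is Lorentzian.

## 1 Introduction

In order to treat matchings and matroid intersection together, Cunningham and Geelen introduced path-matchings [5] and later even factors [6]. An edge set of a digraph is an *even factor* if its components are dipaths and dicycles of even length. Wang showed that finding a largest one is NP-hard (see [6]), so some symmetry has to be assumed.

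Let $G=(V,A)$ be a digraph without loops and parallel edges, and let $w:A\to\mathbb R_{>0}$. The weight of an edge set is the *product* $w(F)=\prod_{e\in F}w(e)$. We call $(G,w)$ *hardly symmetric* if, for every odd dicycle $\Gamma$, the reversed dicycle $\overline\Gamma$ is also in $G$ and $w(\Gamma)=w(\overline\Gamma)$. This says that $(G,\log w)$ is a hardly symmetric pair in the sense of Király and Makai [10]. Later papers use the term *odd-cycle-symmetric*.

Optimization in this class is well understood. Pap and Szegő [15] gave a min-max formula, and Király and Makai [10] proved primal and dual integrality for the weighted problem. Iwata and Takazawa [7] and Takazawa [17] gave algorithms with matroid constraints. Kobayashi and Takazawa [11] showed that the optimal weight is a discretely concave function of the degree sequence.

For counting, the two branches have been settled separately. Jerrum, Sinclair and Vigoda [8] gave a fully polynomial randomized approximation scheme (FPRAS) for bipartite perfect matchings, and Anari, Liu, Oveis Gharan and Vinzant [1] gave one for the bases of a matroid. Preprints of 2026 give an FPRAS for perfect matchings in general graphs (OpenAI [13], simplified by Liu and Meng [12]) and for the common bases of two matroids (OpenAI [14], Chen and Liu [3]). To our knowledge no such scheme was known for even factors of hardly symmetric digraphs, even without weights and matroids.

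We give one for the full common generalization. Let $\partial^+F$ and $\partial^-F$ denote the sets of tails and heads of the edges of $F$. Given matroids $M_1,M_2$ on $V$, call an even factor $F$ *basic* if $\partial^+F$ is a base of $M_1$ and $\partial^-F$ is a base of $M_2$.

**Theorem 1.1.** *There is a randomized algorithm that, given a hardly symmetric pair $(G,w)$ with rational weights in binary, independence oracles for $M_1$ and $M_2$, and $0<\varepsilon<1$, computes*
$$\sum\{w(F): F\text{ is a basic even factor}\}$$
*within relative error $\varepsilon$ with probability at least $3/4$. If a basic even factor exists, it also returns an edge set whose distribution is within total variation distance $\varepsilon$ of the $w$-proportional distribution on basic even factors. The running time and the number of oracle calls are polynomial in the input size and $1/\varepsilon$.*

The proof uses the perfect matching scheme of [13] as a black box, so it does not reprove that special case. The structural fact behind the theorem is the following counterpart of the result of [11]. Lorentzian polynomials are recalled in Section 2, and $x^S$ stands for $\prod_{s\in S}x_s$.

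**Theorem 1.2.** *If $(G,w)$ is hardly symmetric, then the polynomial*
$$\sum_{F\text{ even factor}}w(F)\,x^{\partial^+F}\,y^{V-\partial^-F}$$
*is Lorentzian.*

As in [8], the algorithm changes the weights gradually and learns the total weights of configurations with one missing tail and one missing head. To compare such configurations we adapt the recursion of balanced signed demands from [14, Section 4]. Odd dicycles create two obstacles to this plan.

First, fixing or deleting one direction of a symmetric edge destroys hard symmetry. We therefore reveal symmetric edges only along dipaths that can no longer close into odd dicycles. When this process stops, what remains is a pair of ordinary perfect matchings.

Second, inside a blossom the configurations that the Markov chain must visit may be an exponentially small part of all those with the same missing tail and head. A similar phenomenon defeats the chain of [8] in non-bipartite graphs [16]. We normalize only the part that is needed, and bound its weight by a new inequality (Lemma 6.2).

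## 2 Preliminaries

A *block* of a digraph is a maximal strongly connected subgraph whose underlying graph is 2-connected. The next lemma is [10, Lemmas 2.1 and 2.2], applied to $\log w$. Its first assertion is due to Z. Király.

**Lemma 2.1.** *In a hardly symmetric pair, every non-bipartite block is symmetric, and $w(\Gamma)=w(\overline\Gamma)$ for every dicycle $\Gamma$ of such a block.*

Let $A_0$ be the set of edges of the non-bipartite blocks. It contains every odd dicycle, and every dicycle in $A_0$ lies in a single non-bipartite block. Hence there is a function $p:V\to\mathbb R_{>0}$ with
$$p(u)w(uv)=p(v)w(vu)\qquad\text{for every }uv\in A_0. \tag{1}$$
It can be computed along a spanning forest of $A_0$.

A homogeneous multi-affine polynomial with nonnegative coefficients is *Lorentzian* if its support is the set of bases of a matroid and the Hessian of each of its quadratic partial derivatives has at most one positive eigenvalue. For polynomials that are not multi-affine, the support is required to be M-convex instead. We count the zero polynomial as Lorentzian.

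**Theorem 2.2** (Brändén and Huh [2]). *The generating polynomial of the bases of a matroid is Lorentzian. Lorentzian polynomials are closed under limits, products, partial derivatives, substitution of nonnegative linear forms for the variables, and taking the multi-affine part.*

**Theorem 2.3** (OpenAI [13], see also [12]). *The number of perfect matchings of a simple graph can be approximated within relative error $\varepsilon$, with failure probability $\delta$, in time polynomial in the size of the graph, $1/\varepsilon$ and $\log(1/\delta)$.*

Theorem 2.3 extends to positive rational weights in the usual way. Scale the weights to integers. Replace an edge $uv$ of weight $k$ by an acyclic digraph of size $O(\log k+1)$ with exactly $k$ dipaths from $u$ to $v$. Split each inner vertex into an entry and an exit joined by an edge, and forget the orientation. By self-reducibility [9], we can also sample weighted perfect matchings within total variation distance $\varepsilon$ in time polynomial in the input size and $1/\varepsilon$.

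## 3 Networks

We need a class of instances that is closed under the conditioning used later. A *network* $N$ consists of the following data.

- A set $R$ of *rows* and a set $C$ of *columns*, with matroids $M_R$ and $M_C$ on them.
- A simple undirected graph $H$ on a set $V$ of *vertices*, with positive edge weights. Each $v\in V$ has its own row $v^+$ and its own column $v^-$, and these are coloops of $M_R$ and $M_C$.
- A set of positively weighted *arcs*, each going from a row to a column. Every edge $uv$ of $H$ gives two *tied* arcs $u^+v^-$ and $v^+u^-$, both with the weight of $uv$. All other arcs are *free*. Parallel arcs are allowed.

A set of arcs is *admissible* if its tails are distinct, its heads are distinct, and its tied arcs, viewed as directed edges on $V$, contain no odd dicycle. For $I\subseteq R$ and $J\subseteq C$, let $\Omega(I,J)$ be the family of admissible sets $F$ such that

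- $I$ is disjoint from $\partial^+F$, and $I\cup\partial^+F$ is a base of $M_R$;
- $J$ is disjoint from $\partial^-F$, and $J\cup\partial^-F$ is a base of $M_C$.

Let $Z(I,J)=\sum_{F\in\Omega(I,J)}w(F)$ and $Z=Z(\emptyset,\emptyset)$. We write small sets as strings, and $Z(I,J)=0$ if a string has a repetition. A vertex stands for its row in the first argument and for its column in the second.

The network is *positive* if $Z>0$ and $Z(r,c)>0$ for all $r\in R$ and $c\in C$. In this case we put $g(I,J)=Z(I,J)/Z$.

A hardly symmetric pair gives a network $N(G,w)$ with $R=V^+$ and $C=V^-$. Each $uv\in A$ becomes an arc $u^+v^-$ of weight $p(u)w(uv)$, which is tied if and only if $uv\in A_0$. This is a network by (1), and its admissible sets are the even factors of $G$.

For $W\subseteq V$, the *core on $W$* is the network with rows $W^+$, columns $W^-$, and only the tied arcs between them. We denote its totals by $Z_W$. Let $\mathrm{pm}(W)$ be the total weight of the perfect matchings of $H[W]$.

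**Lemma 3.1.** *We have $Z_W(\emptyset,\emptyset)=\mathrm{pm}(W)^2$, and for $s,t\in W$,*
$$Z_W(t,s)=\begin{cases}\mathrm{pm}(W-t)\,\mathrm{pm}(W-s)&\text{if $|W|$ is odd,}\\ \mathrm{pm}(W)\,\mathrm{pm}(W-t-s)&\text{if $|W|$ is even and $s\ne t$,}\\ 0&\text{otherwise.}\end{cases}$$

*Proof.* The union of two matchings counted on the right consists of double edges, even cycles and, if $s\neq t$, an $s$–$t$ path. A cycle of length at least four has two alternating colourings and two orientations. The colouring and the orientation of the path are forced. □

The correspondence in this proof can be computed in polynomial time. The next theorem is the general form of Theorem 1.2.

**Theorem 3.2.** *For every network $N$, the polynomial $f_N=\sum_{I,J}Z(I,J)\,x^{R-I}y^J$ is Lorentzian.*

We shall use two standard consequences of the Lorentzian signature.

**Lemma 3.3.** (a) *Suppose that the numbers $z_c=Z(\emptyset,c)$ are not all zero, and that $h\in\mathbb R^C$ satisfies $\sum_c h_cz_c=0$. Then $\sum_{c,c'}h_ch_{c'}Z(i,cc')\le0$ for every row $i$.*

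(b) *In a positive network, for any rows $i,i'$ and columns $j,j'$, the square roots of*
$$g(ii',jj'),\qquad g(i,j)g(i',j'),\qquad g(i,j')g(i',j)$$
*satisfy the three triangle inequalities.*

*Proof.* (a) Differentiating $f_N$ by all $x_r$ with $r\neq i$ gives
$$x_i\sum_cz_cy_c+\tfrac12\sum_{c,c'}Z(i,cc')y_cy_{c'}.$$
Suppose that this form is positive at $(0,h)$. Then it is negative semidefinite on the orthogonal complement of $(0,h)$ with respect to its Hessian. This complement contains the isotropic vector $(1,0)$. So $(1,0)$ is orthogonal to every vector, which means that $z=0$, a contradiction.

(b) The cases $i=i'$ and $j=j'$ are trivial. Otherwise, differentiate $f_N$ by all $x_r$ with $r\ne i,i'$, set $y_c=0$ for $c\neq j,j'$, and divide by $Z$. The Hessian is a $4\times4$ matrix with zero diagonal and at most one positive eigenvalue, so its determinant is nonpositive. If $\alpha_1,\alpha_2,\alpha_3$ are the three numbers, this determinant is $\sum_k\alpha_k^2-2\sum_{k<l}\alpha_k\alpha_l$. The assertion follows from Heron's factorization. □

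The next section lists special cases of the main theorems. Section 5 proves Theorems 3.2 and 1.2. Sections 6 and 7 develop the two tools for Theorem 1.1, which is proved in Section 8.

## 4 Special cases

If $G$ and $w$ are symmetric and both matroids are free, then by Lemma 3.1 the sum in Theorem 1.1 is the square of the total weight of the perfect matchings. If $G$ consists of disjoint edges, the sum counts weighted common bases of two matroids.

Path-matchings combine these two cases. Take an undirected graph on a set $W$, replace each edge by two opposite ones, and attach a set $T_1$ of sources and a set $T_2$ of sinks, each carrying a matroid. Theorem 1.1 then counts the systems of vertex-disjoint dipaths linking a base of $T_1$ to a base of $T_2$. Each system is weighted by the square of the number of perfect matchings of the uncovered part of $W$.

Following [7], an even factor $F$ is *independent* if $\partial^+F$ is independent in $M_1$ and $\partial^-F$ is independent in $M_2$.

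**Corollary 4.1.** *For hardly symmetric pairs with rational weights, there is an FPRAS for the total weight of the independent even factors of a given size, and for that of all independent even factors.*

*Proof.* For each $k$ not exceeding either rank, apply Theorem 1.1 to the truncations of the matroids to rank $k$. Amplify the success probabilities by taking medians, and sum over $k$ for the second assertion. □

**Corollary 4.2.** *Let $(G,w)$ be hardly symmetric with $n$ vertices, and let $e_k$ be the total weight of its even factors of size $k$. Then the sequence $e_k/\binom nk$ is log-concave.*

*Proof.* By Theorems 1.2 and 2.2, $\sum_k e_kx^ky^{n-k}$ is Lorentzian. The Hessians of its quadratic derivatives have nonpositive determinants, and these are the required inequalities. □

## 5 Proof of Theorem 1.2

*Proof of Theorem 3.2.* The polynomial $f_N$ is multi-affine and homogeneous. We use induction on $n=|V|$.

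**Claim 5.1.** *If the polynomial of the core on $V$ is Lorentzian, then so is $f_N$.*

*Proof.* Suppose first that there are no free arcs. Then $f_N$ is the product of the polynomial of the core, the base polynomial of the dual of $M_R|(R-V^+)$, and the base polynomial of $M_C|(C-V^-)$.

Adding a free arc $d=rc$ increases $Z(I,J)$ by $w(d)Z(I+r,J+c)$ when $r\notin I$ and $c\notin J$, and leaves the other totals unchanged. This amounts to substituting $y_c+w(d)x_r$ for $y_c$ and taking the multi-affine part. Theorem 2.2 applies to each step. □

So let $N$ be a core, and let $f=f_N$. For $n\le1$ the polynomial is a monomial, so assume $n\ge2$. By taking limits, we may assume that $H$ is complete.

Regard $I$ and $J$ as subsets of $V$ with $|I|=|J|$. If $I\ne J$, then $Z(I,J)>0$, because one dipath can take up all of $V-I-J$. If $I=J$, then $Z(I,J)=0$ exactly when $n-|I|$ is odd. Thus any two $n$-sets of variables missing from the support have symmetric difference of size at least four. In the base exchange axiom, at most one candidate exchange therefore fails, and if there is only one candidate then it is the other base. So the support is the set of bases of a matroid.

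Both $\partial f/\partial y_v$ and $f|_{x_v=0}$ are polynomials of networks with $n-1$ vertices. Indeed, they correspond to deleting the column $v^-$ or the row $v^+$. After this no dicycle passes through $v$, so we can remove $v$ from $V$ and declare its remaining arcs free. Both polynomials are Lorentzian by induction.

It remains to consider the quadratic $q$ obtained by differentiating by all $x_v$ except $x_s$ and $x_t$:
$$q=Z\,x_sx_t+x_s\sum_vZ(t,v)y_v+x_t\sum_vZ(s,v)y_v+\sum_{\{u,v\}}Z(st,uv)y_uy_v .$$
We know that $q_0=q|_{x_s=0}$ is Lorentzian. If $n$ is odd, Lemma 3.1 gives $Z=0$ and
$$\frac{\partial q}{\partial x_s}=\frac{\mathrm{pm}(V-t)}{\mathrm{pm}(V-s)}\cdot\frac{\partial q_0}{\partial x_t}.$$
If $n$ is even, put $\ell=\mathrm{pm}(V)x_t+\sum_{v\ne t}\mathrm{pm}(V-t-v)y_v$. Since $Z(st,tv)=Z_{V-t}(s,v)$ for $v\neq t$, Lemma 3.1 gives
$$\frac{\partial q}{\partial x_s}=\mathrm{pm}(V)\,\ell,\qquad \frac{\partial q_0}{\partial y_t}=\mathrm{pm}(V-s-t)\,\ell .$$
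In both cases $q=q_0+\alpha x_s\,\partial q_0/\partial\zeta$ for some variable $\zeta$ and some $\alpha>0$. Hence $q$ arises from $q_0$ by substituting $\zeta+\alpha x_s$ for $\zeta$, and it is Lorentzian. □

*Proof of Theorem 1.2.* Apply Theorem 3.2 to $N(G,w)$ and substitute $x_v/p(v)$ for $x_v$. □

## 6 Structure of heavy arcs

In this section $N$ is a positive network with $n\geq1$ vertices and $m$ arcs. For an arc $d=ij$ put $\theta(d)=w(d)g(i,j)$. Let $\beta=100n^2+1$. We call $d$ *heavy* if $\theta(d)>\beta$, and *light* otherwise.

The number $Z\theta(d)$ is the total weight of the sets $F+d$ with $F\in\Omega(i,j)$. The admissible ones among them weigh at most $Z$ in total. Thus $\theta(d)\le1$ if $d$ is free.

If $d$ is tied, each non-admissible $F+d$ contains exactly one odd dicycle of tied arcs, and this dicycle passes through $d$. Reversing it is a weight-preserving bijection onto the corresponding sets for the opposite arc $\overline d$. Therefore
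$$|\theta(d)-\theta(\overline d)|\le1. \tag{2}$$

The following lemma says that a dipath of heavy arcs behaves almost like a single shrunk vertex. An estimate in a similar spirit, for perfect matchings, is proved by switching in [13].

**Lemma 6.1.** *If there is a dipath of heavy arcs, possibly of length zero, from a vertex $t$ to a vertex $u$, then every row $i$ satisfies*
$$g(i,u)\,g(t,u)\le2\,g(i,t)\,g(u,u).$$

*Proof.* Let $d=v^+\tilde v^-$ be a heavy arc, and let $\kappa=1/(10n)$. By (2), both $\theta(d)$ and $\theta(\overline d)$ are at least $\kappa^{-2}$.

Adding $d$ to a member of $\Omega(iv,v\tilde v)$ closes no dicycle, because no arc enters $v^-$. Hence
$$g(iv,v\tilde v)\le g(i,v)/w(d)\le\kappa^2g(i,v)g(v,\tilde v).$$
Lemma 3.3(b) now gives
$$g(i,\tilde v)g(v,v)\le(1+\kappa)^2g(i,v)g(v,\tilde v). \tag{3}$$
Likewise, adding $\overline d$ to a member of $\Omega(v\tilde v,vu)$ closes no dicycle, because no arc leaves $v^+$. So $g(v\tilde v,vu)\le\kappa^2g(v,u)g(\tilde v,v)$, and
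$$g(\tilde v,u)g(v,v)\ge(1-\kappa)^2g(v,u)g(\tilde v,v). \tag{4}$$
By (2), $g(v,\tilde v)/g(\tilde v,v)\le1+\kappa^2$. Dividing (3) by (4), we obtain
$$\frac{g(i,\tilde v)}{g(\tilde v,u)}\le e^{5\kappa}\,\frac{g(i,v)}{g(v,u)}.$$
Multiply these inequalities along the dipath, and use $e^{5\kappa n}<2$. □

A vertex $u$ is *rooted* in an admissible set $F$ if $F$ contains a free arc entering $t^-$ for some vertex $t$, together with a dipath of tied arcs from $t$ to $u$, possibly of length zero.

**Lemma 6.2.** *Let $o\in R-V^+$, and let $d=u^+v^-$ be a tied arc. Let $Y$ be the total weight of the sets $F\in\Omega(o,v)$ in which $u$ is rooted. Then*
$$w(d)\,\frac YZ\le16\beta m\,\frac{g(o,u)}{g(u,u)}.$$

*Proof.* For a set $S$ of $k$ rows not containing $u^+$, define
$$a_S=\sum w(d_1)\cdots w(d_k)\;g(S+u^+,\;u^-c_1\dots c_k).$$
The sum is over the ordered $k$-tuples of arcs leaving $u^+$, and $c_l$ is the head of $d_l$.

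Clearly $a_\emptyset=g(u,u)$. Moreover $a_i=g(i,u)$, because $u^+$ is a coloop and no dicycle passes through $u$ when no arc enters $u^-$.

**Claim 6.3.** *If $|S|\le3$, then $a_S\le8\,g(u,u)\prod_{i\in S}\dfrac{g(i,u)}{g(u,u)}$.*

*Proof.* In $f_N/Z$, set $x_{u^+}=0$, and differentiate by $y_{u^-}$ and by all $x_r$ with $r\notin S+u^+$. Substitute $\omega_cy$ for each remaining $y_c$, where $\omega_c$ is the total weight of the arcs from $u^+$ to $c$. We get the Lorentzian polynomial
$$\sum_{S'\subseteq S}a_{S'}\,x^{S-S'}\frac{y^{|S'|}}{|S'|!}.$$
A nonnegative symmetric $3\times3$ matrix with at most one positive eigenvalue has nonnegative determinant. For $S=ij$, this gives $a_\emptyset a_{ij}\le2a_ia_j$. For $S=ijk$, differentiating by $y$ and setting $x_i=0$ gives $a_ia_{ijk}\le2a_{ij}a_{ik}$ in the same way. As $a_\emptyset$ and $a_i$ are positive, the claim follows. □

Let $F$ be counted in $Y$. Follow $F$ backwards from $u$ up to the first light arc $d'=st^-$, where $s$ is a row and $t$ is a vertex. Such an arc exists, since $u$ is rooted and free arcs are light. The dipath of $F$ from $t$ to $u$ consists of heavy arcs.

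Put $S=\{o,s,t^+\}-u^+$. The three rows $o,s,t^+$ are distinct, except possibly when $s=t^+=u^+$.

Delete $d'$ from $F$, reverse the dipath from $t$ to $u$, and add $d$. The resulting set has weight $w(F)w(d)/w(d')$. Its heads are distinct and form the set $\partial^-F-u^-+v^-$. Exactly $|S|$ of its arcs leave $u^+$, namely:

1. the arc $d$;
2. the first arc of the reversed dipath, if $t\ne u$;
3. the original arc of $F$ leaving $u^+$, if $s\ne u^+$.

List these arcs in this order, and let $c_1,\dots,c_{|S|}$ be their heads. The remaining arcs form a member of $\Omega(S+u^+,u^-c_1\dots c_{|S|})$. No new dicycle has appeared, because the reversed arcs lead to $t$ and no remaining arc leaves $t^+$.

For fixed $d'$, the list and the remaining arcs determine $F$: the reversed dipath is recovered by following it from its first arc up to $t$. Hence the sets $F$ with a given $d'$ contribute to $w(d)Y/Z$ at most
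$$w(d')a_S\le 8\,w(d')\,\frac{g(o,u)g(s,u)g(t,u)}{g(u,u)^2}\le16\,\theta(d')\,\frac{g(o,u)}{g(u,u)}.$$
The first inequality is Claim 6.3, where a row equal to $u^+$ contributes a factor $1$. The second is Lemma 6.1. Summing over the light arcs $d'$ finishes the proof. □

## 7 A Markov chain

Let $N$ be a positive network with rational weights, $n\ge 1$ vertices and $m$ arcs, whose matroids are given by independence oracles. Fix a row $r$ and a column $a$. Let $\pi_0$ and $\pi_1$ be the $w$-proportional distributions on $\Omega(\emptyset,\emptyset)$ and $\Omega(r,a)$. Members of these two families are said to be of *type* $0$ and *type* $1$.

**Theorem 7.1.** *Suppose that we are given numbers $\hat g(i,j)$ within a factor $4$ of $g(i,j)$ for all rows $i$ and columns $j$. For any $\xi>0$ there is a randomized procedure, polynomial in the input size and $1/\xi$, with the following property. If its input has distribution $\pi_0$ or $\pi_1$, then its output is within total variation distance $\xi$ of*
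$$\frac{\pi_0+\alpha\pi_1}{1+\alpha},\qquad\text{where }\alpha=\frac{g(r,a)}{\hat g(r,a)}.$$

*Proof.* Obtain $N'$ from $N$ by adding a column $b$ as a coloop, together with a free arc $rb$ of weight $1$. Primes refer to $N'$, and we write $z_c=Z'(\emptyset,c)$. Then $\Omega'(\emptyset,b)=\Omega(\emptyset,\emptyset)$. For $c\ne b$, deleting $rb$ identifies $\Omega'(\emptyset,c)$ with $\Omega(r,c)$. For each arc $d=ij$ of $N'$ put
$$\gamma_d=\frac{w(d)Z'(i,ab)}{z_az_b}=\frac{w(d)\,g(i,a)}{Z\,g(r,a)}>0. \tag{5}$$

**The decision tree.** A *node* is a pair $\nu=(T,D)$ of disjoint arc sets of $N'$, and the root is $(\emptyset,\emptyset)$. Let $\Omega_\nu(I,J)$ consist of the members of $\Omega'(I,J)$ that avoid $D$ and contain every arc of $T$ whose head is not in $J$. Let $Z_\nu(I,J)$ be its total weight, and let $z^\nu_c=Z_\nu(\emptyset,c)$. The node is *live* if $z^\nu\ne0$.

A vertex $v$ is *frozen* if $v^-\in\partial^-T$. An arc is *available* if it is not in $D$, its head is not in $\partial^-T$, and either it is free or it leaves a frozen vertex.

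Fix an order of the arcs. A live node that has an available arc is *split at* the first such arc $d=ij$. Its children are $\nu_1=(T+d,D)$ and $\nu_0=(T,D+d)$. All other nodes are leaves. Directly from the definition,
$$\begin{aligned}\Omega_\nu(I,J)&=\Omega_{\nu_0}(I,J)\sqcup\Omega_{\nu_1}(I,J)&&\text{if }j\notin J,\\ \Omega_\nu(I,J)&=\Omega_{\nu_0}(I,J)=\Omega_{\nu_1}(I,J)&&\text{if }j\in J.\end{aligned} \tag{6}$$

**Claim 7.2.** *For a live node $\nu$, the families $\Omega_\nu(I,J)$ are those of a network $N_\nu$ in which all available arcs are free.*

*Proof.* Delete $D$, and delete all arcs outside $T$ whose head is in $\partial^-T$. Keep only those bases of the column matroid that contain $\partial^-T$. There is such a base since $\nu$ is live, so they are the bases of a matroid. These changes produce exactly the families $\Omega_\nu(I,J)$.

No dicycle of remaining tied arcs meets a frozen vertex. Otherwise, consider its vertex that was frozen first. The arc of the dicycle entering it is a tied arc of $T$, so its tail was frozen earlier, a contradiction.

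We may therefore remove the frozen vertices from $V$ and declare all their arcs free. No tied arc between two unfrozen vertices has been deleted, so the result is a network. □

**Balanced demands.** This step follows [14, Section 4], with changes needed because our order of splitting is adaptive and totals may vanish. We assign a vector $h^\nu$, indexed by the columns, to every node. At the root, $h_a=1/z_a$, $h_b=-1/z_b$, and all other entries are zero. If $\nu$ is split at $d=ij$, put
$$\delta_\nu=\sum_{c\ne j}h^\nu_cz^{\nu_1}_c=w(d)\sum_ch^\nu_cZ_\nu(i,cj). \tag{7}$$
The equality holds because $d$ is free in $N_\nu$.

Let $\eta_\nu=\delta_\nu/z^\nu_j$ if $z^\nu_j>0$, and let $\eta_\nu=0$ otherwise. Both children inherit $h^\nu$, except that
$$h^{\nu_1}_j=-\eta_\nu,\qquad h^{\nu_0}_j=h^\nu_j+\eta_\nu .$$
For a row $k$, let $Q_k(\nu)=-\sum_{c,c'}h^\nu_ch^\nu_{c'}Z_\nu(k,cc')$. By (6),
$$Q_k(\nu)=Q_k(\nu_0)+Q_k(\nu_1). \tag{8}$$

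**Claim 7.3.** *Every node $\nu$ satisfies $\sum_ch^\nu_cz^\nu_c=0$, and $Q_k(\nu)\ge0$ for every row $k$.*

*Proof.* At a live node, the second assertion follows from the first by Claim 7.2 and Lemma 3.3(a). So both hold at the root. Suppose that they hold at $\nu$, which is split at $d=ij$.

If $z^\nu_j>0$, both children are live. The first assertion holds at $\nu_1$ by the choice of $\eta_\nu$, and then at $\nu_0$ by (6).

Suppose that $z^\nu_j=0$. Then Lemma 3.3(a) still applies in $N_\nu$ after adding any real number $\tau$ to $h^\nu_j$. By (7), it gives $Q_i(\nu)-2\tau\delta_\nu/w(d)\ge0$ for all $\tau$. Hence $\delta_\nu=0$, and the first assertion holds at both children.

Now multiply the weight of the free arc $d$ in $N_\nu$ by any $\tau>0$. Since $\delta_\nu=0$, the vector $h^\nu$ still satisfies the hypothesis of Lemma 3.3(a). The conclusion reads $Q_k(\nu_0)+\tau Q_k(\nu_1)\ge0$. Letting $\tau$ tend to $0$ and to $\infty$ proves the second assertion. □

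**Claim 7.4.** *For every arc $d=ij$ we have $\sum_\nu\eta_\nu^2z^\nu_j\le\gamma_d$, where the sum is over the nodes split at $d$.*

*Proof.* A member of $\Omega_{\nu_1}(i,cc')$ cannot contain $d$, so this family is empty unless $j\in\{c,c'\}$. By (7),
$$Q_i(\nu_1)=2\eta_\nu\delta_\nu/w(d)=2\eta_\nu^2z_j^\nu/w(d).$$
None of these nodes $\nu_1$ is a descendant of another. By (8) and Claim 7.3, the sum of their $Q_i$-values is at most the value at the root, which is $2\gamma_d/w(d)$. □

**The chain.** The *route* of $F\in\Omega'(\emptyset,c)$ starts at the root. At a split at $d$, it goes to $\nu_1$ if $d\in F$ and to $\nu_0$ otherwise. It ends in a live leaf $\lambda(F)$.

For an arc $d=ij$, let $\Lambda_d$ consist of those $F\in\Omega'(\emptyset,j)$ whose route contains a node split at $d$. Thus $\Lambda_d$ is the disjoint union of the families $\Omega_\nu(\emptyset,j)$ over the nodes $\nu$ split at $d$. For $F\in\Lambda_d$, let $\lambda_d(F)$ be the live leaf reached by going to $\nu_1$ at that split and following the rule above at all other splits.

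The chain has two kinds of states.

- A *main state* is a pair $(c,F)$ with $c\in\{a,b\}$ and $F\in\Omega'(\emptyset,c)$. It is *incident* to $\lambda(F)$.
- A *link state* is a pair $(d,F)$ with $F\in\Lambda_d$. It is incident to $\lambda(F)$ and to $\lambda_d(F)$.

We regard $\pi_0$ and $\pi_1$ as distributions on the main states with label $b$ and $a$, respectively. Define a measure on the states by
$$\mu(b,F)=\frac{w(F)}Z,\qquad\mu(a,F)=\frac{w(F)}{Z\hat g(r,a)},\qquad\mu(d,F)=\frac{w(F)\,w(d)\,\hat g(i,a)}{Z\hat g(r,a)}\quad(d=ij).$$
These values are within a factor $16$ of $w(F)/z_b$, $w(F)/z_a$ and $\gamma_dw(F)$, respectively. On the main states, $\mu=\pi_0+\alpha\pi_1$.

Let $S_\lambda$ be the set of states incident to a leaf $\lambda$. In one step, the chain selects each leaf incident to the current state with probability $1/2$, and moves to a $\mu$-random member of the selected $S_\lambda$. At a main state it stays put with the remaining probability $1/2$. The transition matrix $P$ is reversible with respect to $\mu$, and
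$$\mathcal E(f):=\langle f,f-Pf\rangle_\mu=\frac12\sum_\lambda\sum_{\sigma\in S_\lambda}\mu(\sigma)\bigl(f(\sigma)-f_\lambda\bigr)^2,$$
where $f_\lambda$ is the $\mu$-mean of $f$ on $S_\lambda$.

For $\lambda=(T,D)$, the set $S_\lambda$ has an explicit description. For each column $c$ it contains every $F\in\Omega_\lambda(\emptyset,c)$, with the following labels. If $c\in\partial^-T$, the only label is the arc of $T$ entering $c$. Otherwise the labels are the arcs of $D$ entering $c$, together with $c$ itself if $c\in\{a,b\}$.

**Claim 7.5.** *Every function $f$ on the states satisfies $(\mathbb E_{\pi_1}f-\mathbb E_{\pi_0}f)^2\le\rho\,\mathcal E(f)$, where $\rho=64(m+2)$.*

*Proof.* We assign a number $\varphi(\sigma,\lambda)$ to each incidence. For $(a,F)$ it is $w(F)/z_a$, and for $(b,F)$ it is $-w(F)/z_b$. For $(d,F)$, let $\nu$ be the node of the route of $F$ that is split at $d$. Assign $\eta_\nu w(F)$ at $\lambda(F)$ and $-\eta_\nu w(F)$ at $\lambda_d(F)$.

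By the description of $S_\lambda$ and the recursion for $h$,
$$\sum_{\sigma\in S_\lambda}\varphi(\sigma,\lambda)=\sum_ch^\lambda_cz^\lambda_c=0.$$
The two values at a link state cancel. Therefore
$$\mathbb E_{\pi_1}f-\mathbb E_{\pi_0}f=\sum_\lambda\sum_{\sigma\in S_\lambda}\varphi(\sigma,\lambda)\bigl(f(\sigma)-f_\lambda\bigr).$$
As $N'$ has $m+1$ arcs, Claim 7.4 gives $\sum\varphi(\sigma,\lambda)^2/\mu(\sigma)\le16\,(2+2(m+1))$. Apply the Cauchy–Schwarz inequality. □

**Claim 7.6.** *The total mass $|\mu|$ of $\mu$ is $O(n^2(m+3)^2)$.*

*Proof.* Obtain $N^*$ from $N'$ by adding a row $o$ as a coloop, with free arcs $oa$ and $ob$ of weights $1/(2z_a)$ and $1/(2z_b)$. Then $Z^*=1$, and for $i\ne o$,
$$g^*(o,j)=z_j,\qquad g^*(i,a)=\frac{Z'(i,ab)}{2z_b},\qquad g^*(i,b)=\frac{Z'(i,ab)}{2z_a}.$$
Also $g^*(i,j)\geq g(i,j)/2$ for the rows and columns of $N$. So $N^*$ is positive.

Adding the arc $oa$ shows that $g^*(oi,ja)\le2z_ag^*(i,j)$. Since $(1+\sqrt2)^2<6$, Lemma 3.3(b) gives
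$$g^*(o,j)\,g^*(i,a)\le6z_a\,g^*(i,j). \tag{9}$$

Let $d=ij$ be an arc of $N'$, and let $Y_d$ be the total weight of $\Lambda_d\subseteq\Omega^*(o,j)$. By (5),
$$\gamma_dY_d=2w(d)Y_d\,g^*(i,a)/z_a .$$
If $d$ is free, then $Y_d\le g^*(o,j)$, and (9) gives $\gamma_dY_d\le12\,w(d)g^*(i,j)\le12$.

Suppose that $d=u^+v^-$ is tied. Every $F\in\Lambda_d$ contains the set $T$ of a node at which $u$ is frozen, so $u$ is rooted in $F$. Lemma 6.2 in $N^*$, followed by (9), gives
$$\gamma_dY_d\le32\beta(m+3)\,\frac{g^*(o,u)g^*(u,a)}{z_a\,g^*(u,u)}\le192\beta(m+3).$$
Finally, $|\mu|\le5+16\sum_d\gamma_dY_d$. □

**Claim 7.7.** *One step of $P$ can be simulated within total variation distance $\xi'$ in time polynomial in the input size and $1/\xi'$.*

*Proof.* The leaves incident to a state are found by following the splitting rule for at most $m+1$ steps. Every node on the way is live, so liveness need not be tested. Let $\lambda=(T,D)$ be the selected leaf, and let $W$ be its set of unfrozen vertices. As no arc is available, $N_\lambda$ has only the arcs of $T$ and the tied arcs within $W$.

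For a column $c$, let $T_c$ be the set of arcs of $T$ not entering $c$. The family $\Omega_\lambda(\emptyset,c)$ is empty unless $T_c$ has distinct tails and both $\partial^+T_c\cup W^+$ and $\partial^-T_c\cup W^-\cup\{c\}$ are bases. These conditions are tested with the oracles.

If they hold, the members of the family are the sets $T_c\cup F'$, where $F'$ belongs to the family $\Omega(I,J)$ of the core on $W$ with
$$I=W^+\cap\partial^+T_c,\qquad J=W^-\cap\{c\}.$$
Here $|J|\le1$, and the family is empty unless $|I|=|J|$. By Lemma 3.1 and Theorem 2.3, we can approximate its weight and sample from it.

We can therefore choose one of the polynomially many labels of $S_\lambda$ with nearly the correct probability, and then choose a set with that label. The unknown factor $1/Z$ in $\mu$ cancels. □

**The procedure.** Let $K$ be the chain that records the successive visits of $P$ to main states. Such a trace chain is also used in [14]. As in [4], it suffices to control a particular observable, and no spectral gap is needed.

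The matrix $K$ is reversible with respect to $\pi_0+\alpha\pi_1$. Its diagonal entries are at least $1/2$, so its eigenvalues lie in $[0,1]$.

Extend a function $f$ on the main states harmonically to the link states, taking the value $0$ where no main state is reachable. Then $\mathcal E$ of the extension equals $\langle f,f-Kf\rangle_\mu$. Let $\psi$ be the density of $\pi_1-\pi_0$ with respect to $\mu$. Claim 7.5 becomes
$$\langle\psi,f\rangle_\mu^2\le\rho\,\langle f,f-Kf\rangle_\mu .$$
Take $f=K^{2L}\psi$. Since $x^{2L}(1-x)\le1/(2L)$ on $[0,1]$, we get
$$\|K^L\psi\|_\mu^4\le\frac{\rho}{2L}\,\|K^L\psi\|_\mu^2 .$$
By reversibility, $K^L\psi$ is the density of $\pi_1K^L-\pi_0K^L$. The main states have mass at most $5$, so
$$\|\pi_1K^L-\pi_0K^L\|_1\le\sqrt{5\rho/(2L)} .$$
The stationary distribution $(\pi_0+\alpha\pi_1)/(1+\alpha)$ is a convex combination of $\pi_0K^L$ and $\pi_1K^L$. Hence both are within $\xi/3$ of it for some $L=O(\rho/\xi^2)$.

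The procedure performs $L$ steps of $K$ by simulating $P$. At the start of each of these steps, the distribution is at most $4\mu$ pointwise. By Kac's formula for return times, the expected total number of steps of $P$ is at most $4L|\mu|$. By Claim 7.6 and Markov's inequality, stopping after polynomially many steps adds an error of at most $\xi/3$; in that event the procedure returns its input. By Claim 7.7, all the steps can be simulated with total error at most $\xi/3$. □

## 8 Proof of Theorem 1.1

*Proof of Theorem 1.1.* We may assume that $V\neq\emptyset$, and that $M_1$ and $M_2$ have the same rank, since otherwise the sum is zero.

**Reduction to a network.** For each $v\in V$, add to $N(G,w)$ a row $v'$, a column $v''$, a free arc $v'v^-$ of weight $1$, and a free arc $v^+v''$ of weight $p(v)$. Put the dual of $M_2$ on the new rows and the dual of $M_1$ on the new columns. The members of $\Omega(\emptyset,\emptyset)$ correspond bijectively to the basic even factors, with all weights multiplied by $\prod_vp(v)$.

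Delete the rows and columns that are matroid loops, and scale all weights by a common factor to make them integers. This gives a network $N_0$ whose matroids have a common rank $k\ge1$. It suffices to approximate its total $Z_0$, which is an integer, and to sample from its family $\Omega(\emptyset,\emptyset)$.

Add a free *helper arc* from every row to every column. For any positive helper weights the network is positive, because the matroids have no loops. Let $U=\prod_d(1+w(d))$, taken over all arcs with the helper weights set to $1$. Put $\xi=\varepsilon/100$, and let $\Delta$ be the least power of two with $\Delta\ge U/\xi$.

**Initialization.** Choose a base of rows, a base of columns, and a set $F_0$ of $k$ helper arcs matching them. Give the arcs of $F_0$ weight $\Delta$, and the other helper arcs weight $1$. Then
$$\Delta^k\le Z\le(1+\xi)\Delta^k .$$
In particular, the point mass at $F_0$ is within $\xi$ of $\pi_0$.

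For each row $r$ and column $c$, list the members of $\Omega(r,c)$ that have at most one arc outside $F_0$. This takes polynomial time, since they have $k-1$ arcs. Exchanging $r$ and $c$ into the two bases shows that the list is nonempty, so it weighs at least $\Delta^{k-2}$. The unlisted members weigh at most $U\Delta^{k-3}\le\xi\Delta^{k-2}$. We thus obtain estimates of all $g(r,c)$ within a factor $2$.

**The stages.** In each stage we halve the weight of one helper arc, until all helper arcs have weight $1/\Delta$. The number $s$ of stages is at most $2|R||C|\log_2\Delta$. The final total satisfies
$$Z_0\le Z_{\rm final}\le Z_0+\xi. \tag{10}$$

A stage starts with a sample $F$ from $\pi_0$ and with estimates $\hat g$ within a factor $2$. Let $e=ra$ be the arc whose weight is halved. Every $Z(I,J)$ is multiplied by a number in $[1/2,1]$, so the estimates remain valid within a factor $4$. From now on $w$, $g$, $\pi_0$ and $\pi_1$ refer to the new weights. Since $e$ is free,
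$$Z_{\rm old}=Z_{\rm new}\bigl(1+w(e)g(r,a)\bigr). \tag{11}$$

If $e\in F$, replace $F$ by $F-e$ with probability $1/2$. Conditioned on no replacement, the set has distribution $\pi_0$. Conditioned on a replacement, it has the distribution $\pi_1$ of the pair $(r,a)$.

Now process all pairs of a row and a column, beginning with $(r,a)$ and using the old estimates throughout the stage. For each pair:

1. Apply the procedure of Theorem 7.1 $t$ times in succession. If $t_0$ outputs have type $0$ and $t_1$ have type $1$, record $\hat g\,t_1/t_0$ as the new estimate for this pair. Abort if $t_0t_1=0$.
2. Continue applying the procedure until the output has type $0$. Abort if this takes more than $t$ further calls.

**Analysis.** Consider first an ideal run, in which the initial sample is exact and each call returns a fresh sample from the mixture in Theorem 7.1. Each type then has probability at least $1/5$. By Chernoff's bound, we can choose $t$ polynomial in $s$, $|R||C|$ and $1/\xi$ so that, with probability at least $1-\xi$, the run does not abort and every new estimate has relative error at most $\xi/s$.

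The estimates and the sequence of calls depend only on the types observed so far. Conditioned on these types, the current set in the ideal run has distribution $\pi_0$ or $\pi_1$. So Theorem 7.1 applies to every call, as long as the earlier estimates were accurate. Choose the error of each call so small that these errors add up to at most $\xi$. Coupling the calls one at a time, we see that with probability at least $1-3\xi$ the actual run agrees with a successful ideal run.

In that event, divide $\Delta^k$ by the product of the factors in (11), each evaluated with the new estimate of its stage. The result is within a factor $e^{3\xi}$ of $Z_{\rm final}$. Output $0$ if it is less than $1/2$, and output the result otherwise. By (10) and the integrality of $Z_0$, this approximates $Z_0$ within relative error $\varepsilon$.

If $Z_0\geq1$, then by (10) the final distribution $\pi_0$ gives mass at most $\xi$ to sets containing a helper arc. The last sample is therefore within $4\xi<\varepsilon$ of the required distribution.

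All numbers have polynomial bit length, and every call is stopped after polynomially many steps. □
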